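# On a Short Proof of the Optimality of the Variance-Stabilizing Bandwidth Matrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nishida and Kanazawa (2011) derive the variance-stabilizing (VS) diagonal bandwidth matrix that minimizes the asymptotic MISE of the multivariate locally linear estimator. Their formula for its local parameters applies where the pure second derivatives of the regression function share a strict sign and the conditional variance differs from the design density. We prove their result in one step from the inequality $e^u\ge 1+u$, treating the global and local parameters together. When the common sign holds throughout the support, their comparison with the MSE minimizing scalar bandwidth follows as a corollary, because their sufficient condition says exactly that this competitor is itself variance-stabilizing. We also determine when the comparison is strict.

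## 1 Introduction

Consider $n$ independent observations from the model $Y=m(\mathbf X)+U$. The covariate $\mathbf X$ has density $f$ on $I^p\subset\mathbb R^p$, and $U$ has conditional mean zero and conditional variance $\sigma^2(\mathbf x)$. We estimate $m(\mathbf x)$ by the locally linear estimator (henceforth the LL estimator) with kernel $K$ and bandwidth matrix $\mathbf H(\mathbf x)=\mathrm{diag}(h_1(\mathbf x),\dots,h_p(\mathbf x))$. Write

$$\rho(\mathbf x)=\frac{\sigma^2(\mathbf x)}{f(\mathbf x)},\qquad \alpha_i(\mathbf x)=\frac{\partial^2m(\mathbf x)}{\partial x_i^2},\qquad R=\int K^2(\mathbf t)\,d\mathbf t,\qquad \mu_2=\int t_1^2K(\mathbf t)\,d\mathbf t.$$

We omit the argument $\mathbf x$ where no confusion arises. The assumptions **A 1–3** in the Appendix are in force throughout.

The leading terms of the variance and the bias of the LL estimator (Ruppert and Wand 1994) are

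$$V=\frac{R\,\rho}{n\,h_1\cdots h_p},\qquad B=\frac{\mu_2}{2}\sum_{i=1}^p\alpha_ih_i^2. \tag{1}$$

They define the asymptotic mean squared error and its integrated version,

$$AMSE=V+B^2,\qquad AMISE(\mathbf H)=\int_{I^p}(V+B^2)\,f\,d\mathbf x. \tag{2}$$

All the results below concern these two criteria.

Fan and Gijbels (1992) studied the univariate bandwidth that minimizes AMSE at each point. Its multivariate extension is the scalar matrix

$$\mathbf H_{var}=h_{var}\mathbf I_p,\qquad h_{var}=\left[\frac{pR\,\rho}{n\mu_2^2\left(\sum_i\alpha_i\right)^2}\right]^{\frac1{p+4}}, \tag{3}$$

whose variance generally changes with $\mathbf x$. Nishida and Kanazawa (2011, 2015) instead use the VS class

$$h_i(\mathbf x)=h_0\,\rho(\mathbf x)^{\eta_i(\mathbf x)},\qquad \sum_{i=1}^p\eta_i(\mathbf x)=1, \tag{4}$$

with a global parameter $h_0>0$ and a real local parameter $\eta=(\eta_1,\dots,\eta_p)$. In this class $h_1\cdots h_p=h_0^p\rho$, so that $V=R/(nh_0^p)$ is constant. Their Proposition 1 identifies the best member of the class, and their Proposition 2 compares it with (3).

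Their proof, for which we refer to the 2011 text, first optimizes $h_0$ and substitutes the result. It then solves the first order conditions for $\eta$ and examines the principal minors of a Hessian of order $p-1$. For the comparison, they evaluate both minimized AMISEs and apply Hölder's inequality and the inequality of arithmetic and geometric means.

The pointwise problem of minimizing the bias for a fixed determinant is older. See Terrell and Scott (1992) and Rodríguez (2000, Theorem 9) for density estimation, and Fan et al. (1997) for the LL estimator. The classification of points by the signs of the second derivatives comes from that literature. Our tools are also classical. The bound $e^u\ge1+u$ is the device in Pólya's proof of the inequality of the means (Steele 2004, Chapter 2), and logarithmic variables are standard in geometric programming (Duffin, Peterson and Zener 1967). Our contribution is a single comparison that settles both parameters at once, and the reduction of the second proposition to the first.

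In section 2, we state and prove the two propositions. In section 3, we discuss the scope of the argument.

## 2 Optimality of the variance-stabilizing bandwidth

Let $D$ be the set of points at which $\rho\ne1$ and the $\alpha_i$ are all positive or all negative. Put

$$T(\eta)=\int_{I^p}\Big[\sum_{i=1}^p\alpha_i\rho^{2\eta_i}\Big]^2f\,d\mathbf x .$$

**Proposition 1.** *The following hold in the VS class* (4).

(i) *For any local parameter $\eta^*$ with $0<T(\eta^*)<\infty$, the unique global parameter minimizing AMISE is*

$$h_0^*=\left[\frac{pR}{n\mu_2^2\,T(\eta^*)}\right]^{\frac1{p+4}}. \tag{5}$$

(ii) *At every $\mathbf x\in D$, and for any global parameter, the unique local parameter minimizing AMSE is*

$$\eta_i^*=\frac{\ln\left[\rho^2\,\alpha_i^{-p}\prod_{j=1}^p\alpha_j\right]}{\ln\left[\rho^{2p}\right]},\qquad i=1,\dots,p. \tag{6}$$

(iii) *Let $\eta^*$ be given by* (6) *on $D$. Suppose that $T(\eta^*)>0$, and that at almost every point outside $D$ either $\rho=1$ or $\sum_i\alpha_i\rho^{2\eta_i^*}=0$. Then the matrix $\mathbf H_{VS}$ with parameters $(h_0^*,\eta^*)$ minimizes AMISE over the whole class. Every minimizer has $h_0=h_0^*$, and $\eta=\eta^*$ almost everywhere on $D$.*

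The hypotheses of (iii) hold automatically if the $\alpha_i$ share a strict sign at every point. The following remarks describe the points outside $D$ and are not needed in the proof.

**Remark 1.** Where $\rho=1$, formula (6) is undefined and $\eta$ has no effect on the bandwidth. Where all the $\alpha_i$ vanish, every $\eta$ gives zero bias.

**Remark 2.** Where $\rho\ne1$ and both signs occur among the $\alpha_i$, zero bias is attainable. Let $P$ be the sum of the positive $\alpha_i$ and $-N$ the sum of the negative ones. Take $\rho^{2\eta_i^*}$ to be $c/P$, $c/N$ or $c$ according as $\alpha_i$ is positive, negative or zero, with $c>0$ chosen to make the product $\rho^2$.

**Remark 3.** At the remaining points, $\rho\neq1$, some $\alpha_q$ vanishes, and the nonzero $\alpha_i$, of which there is at least one, share a sign. Here $B\ne0$ for every $\eta$. Halving each $h_i$, $i\ne q$, and multiplying $h_q$ by $2^{p-1}$ preserves $V$ and divides $B$ by four. So no minimizer exists if these points have positive measure, and the omission of the $q$-th variable in Remark 3 of Nishida and Kanazawa (2011) must be read as a convention. If these points form a null set but $T(\eta^*)=0$, then AMISE tends to zero as $h_0\to\infty$, and again there is no minimizer. Thus (iii) covers every case in which a minimizer exists.

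**Proof.** Take two members $\mathbf H$ and $\mathbf H^*$ of (4), and mark the quantities belonging to the second with an asterisk. Put $z_i=\ln(h_i/h_i^*)$ and $z=\ln(h_0/h_0^*)$. Then $z$ is a constant, and $\sum_iz_i=pz$ at every point. Since $e^u\ge1+u$, with equality only at $u=0$,

$$V=V^*e^{-pz}\ \ge\ V^*(1-pz). \tag{7}$$

At a point where the $p$ terms $\alpha_ih_i^{*2}$ are equal, or where the $p$ numbers $z_i$ are equal, we have $B=B^*p^{-1}\sum_ie^{2z_i}$. Hence

$$B^2=\frac{B^{*2}}{p^2}\sum_{i,j}e^{2z_i+2z_j}\ \ge\ B^{*2}(1+4z). \tag{8}$$

If $B^*\neq0$, equality in (8) forces every $z_i=0$, as the terms with $i=j$ show.

*Part* (ii). Formula (6) says that

$$|\alpha_i|\,\rho^{2\eta_i^*}=\Big(\rho^2\prod_j|\alpha_j|\Big)^{1/p},\qquad i=1,\dots,p. \tag{9}$$

So the terms $\alpha_ih_i^{*2}$ are equal and nonzero, and multiplying over $i$ gives $\sum_i\eta_i^*=1$. For a common global parameter, $z=0$. Then $V=V^*$ and $B^2\ge B^{*2}$, with equality only if $\eta=\eta^*$.

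*Parts* (i) *and* (iii). In (iii), $T(\eta^*)$ is finite by (9) and **A 1–2**. In both parts, formula (5) says that $pV^*=4\int B^{*2}f\,d\mathbf x$.

The bound $B^2\ge B^{*2}(1+4z)$ holds almost everywhere. In (i), this is because $\eta=\eta^*$ gives $z_i=z$. In (iii), the terms $\alpha_ih_i^{*2}$ are equal on $D$, we have $z_i=z$ where $\rho=1$, and the bound is trivial where $B^*=0$. Adding (7) and integrating against $f$, we obtain

$$AMISE(\mathbf H)\ \ge\ AMISE(\mathbf H^*)+z\Big(4\int_{I^p}B^{*2}f\,d\mathbf x-pV^*\Big)=AMISE(\mathbf H^*).$$

Equality requires $z=0$ by (7), and $z_i=0$ almost everywhere on $D$ by (8). □

We now compare $\mathbf H_{VS}$ with $\mathbf H_{var}$. Let $\gamma=\rho\big/\int_{I^p}\sigma^2d\mathbf x$. The condition of Nishida and Kanazawa is

$$\gamma^{4/p}\Big(\sum_{i=1}^p\alpha_i\Big)^2=C\quad\text{for some constant }C>0, \tag{10}$$

which we require only almost everywhere.

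**Proposition 2.** *Suppose that at every point the $\alpha_i$ are all positive or all negative.*

(i) *If $p=1$, then $AMISE(\mathbf H_{VS})\ge AMISE(\mathbf H_{var})$. Equality holds if and only if* (10) *holds.*

(ii) *If $p>1$ and* (10) *holds, then $AMISE(\mathbf H_{VS})\le AMISE(\mathbf H_{var})$. Equality holds if and only if $\alpha_1=\dots=\alpha_p$ almost everywhere on $D$.*

Both parts come from two readings of formula (3).

(a) *At each point, $\mathbf H_{var}$ is the unique scalar matrix minimizing AMSE.* Indeed, (3) says that $pV=4B^2$ for $\mathbf H_{var}$. To compare it with $h\mathbf I_p$, add (7) and (8) at that point, with $\mathbf H^*=\mathbf H_{var}$ and $z_i=z=\ln(h/h_{var})$.

(b) *Condition* (10) *holds if and only if $\mathbf H_{var}$ agrees almost everywhere with a member of the VS class.* Indeed, a scalar matrix $h\mathbf I_p$ belongs to (4) exactly when $h/\rho^{1/p}$ is constant, in which case we may take $\eta_i=1/p$. By (3),

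$$\left(\frac{h_{var}}{\rho^{1/p}}\right)^{p+4}=\frac{pR}{n\mu_2^2\,\rho^{4/p}\left(\sum_i\alpha_i\right)^2},$$

and $\gamma$ is a constant multiple of $\rho$.

**Proof of (i).** When $p=1$, $\mathbf H_{VS}$ is scalar, so (a) gives the inequality. Equality forces $\mathbf H_{var}=\mathbf H_{VS}$ almost everywhere, and hence (10) by (b). Conversely, under (10), (b) and Proposition 1-(iii) give the reverse inequality. □

**Proof of (ii).** By (b), $\mathbf H_{var}$ competes in the class over which $\mathbf H_{VS}$ is optimal, which gives the inequality. If equality holds, Proposition 1-(iii) yields $\eta_i^*=1/p$ almost everywhere on $D$, so the $\alpha_i$ coincide there by (9). Conversely, if they coincide there, then $\mathbf H_{VS}$ is scalar almost everywhere, since $\rho=1$ outside $D$. Then (a) gives the reverse inequality. □

**Remark 4.** The original Proposition 2 uses the words "larger" and "smaller", while its proof concerns weak inequalities. The weak reading is necessary. Take $\sigma^2=2f$ and $m(\mathbf x)=\sum_ia_ix_i^2$ with all $a_i>0$, so that (10) holds. For every $p$, the two AMISEs are equal when the $a_i$ coincide. Otherwise $\mathbf H_{VS}$ is strictly better.

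## 3 Discussion

The proof of Proposition 1 rests on one cancellation. In logarithmic bandwidths, the variance and the squared bias are bounded below by the linear expressions in (7) and (8). Variance stabilization makes both expressions depend on the single number $z$, and (5) makes the terms in $z$ cancel after integration. No first order system or Hessian minor is needed, and the minimum obtained is global. Proposition 2 then needs neither Hölder's inequality nor the value of either AMISE.

The argument also applies beyond the parametrization (4). Suppose that the $\alpha_i$ share a strict sign at every point. Any diagonal bandwidth matrix with constant $V$ satisfies $h_1\cdots h_p=h_0^p\rho$ for some constant $h_0$, and this is all that (7) and (8) require of $\mathbf H$. Therefore

$$h_i^*=h_0^*\,\rho^{1/p}\,|\alpha_i|^{-1/2}\prod_{j=1}^p|\alpha_j|^{1/(2p)}$$

minimizes AMISE among all such matrices, where $h_0^*$ is given by (5) with $T=p^2\int\rho^{4/p}\prod_j|\alpha_j|^{2/p}f\,d\mathbf x$. If $\{\rho=1\}$ is a null set, this matrix equals $\mathbf H_{VS}$ almost everywhere. Under these two conditions, nothing is gained by giving each axis its own global parameter, an extension raised in equation (27) of Nishida and Kanazawa (2011).

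Like the original propositions, these results concern the leading terms (1) with $f$, $\sigma^2$ and $m$ known. They do not address remainder terms or estimated bandwidths.

## Appendix

**Set of assumptions**

**A 1** On the bounded support $I^p$, the functions $f$ and $\sigma^2$ are measurable, bounded, and bounded away from zero.

**A 2** The derivatives $\alpha_1,\dots,\alpha_p$ are measurable and bounded. Bandwidths and local parameters are measurable functions of $\mathbf x$, and a competing bandwidth may have infinite AMISE.

**A 3** The kernel $K$ is a symmetric density with $R<\infty$ and $\int\mathbf t\mathbf t^TK(\mathbf t)\,d\mathbf t=\mu_2\mathbf I_p$, where $0<\mu_2<\infty$. The proofs use only that $R$ and $\mu_2^2$ are positive constants.
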